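# Optimal Groupings of the Competitive Layer Model on Ordered Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the groups in a global energy minimum of the Competitive Layer Model (CLM) can interlace. Suppose that the features are linearly ordered, that the lateral interaction falls off strictly along the order, and that there are at least $2\nu-1$ layers, where $\nu$ is the largest number of mutually inhibiting features. We prove that, under the model's usual convergence and self-coupling conditions, every group is then an interval for every nonnegative input. A global minimum can be computed in polynomial time. The same argument solves weighted correlation clustering exactly, in quadratic time, for every Robinson matrix. For point features in the plane, with Gaussian interaction and strong coupling to the input, finding the optimal grouping is NP-hard.

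## 1 Introduction

A network that scores only pairs of features is never told that a group should be in one piece. Wersing, Steil and Ritter [18] nevertheless report that Ritter's Competitive Layer Model [14] forms compact clusters, and that stronger inhibition makes the grouping more fragmented. Their analysis, continued in [19], shows that an attractor assigns each feature to at most one layer. It leaves the shape of the groups open. Does the energy itself forbid two groups to interlace, and how many layers does the best grouping need?

For data on a line, optimal clusters are known to be intervals under the least squares criterion [8] and some related criteria [7]. See [5] for connected optima with a prescribed number of clusters. The CLM leads to a different problem. At fixed activities it performs weighted correlation clustering, which is NP-hard [2], even on planar graphs [1]. The closest exact results that we know concern unit interval graphs with only two edge weights: cluster editing, solved by Mannaa [11], and cluster deletion, solved by Bonomo, Durán and Valencia-Pabon [4]. Neither covers the graded interactions or the variable activities of the CLM.

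We treat every interaction that falls off along a linear order. A minimum principle for the feedback between two groups shows that optimal groups are separated. This gives a sharp bound on the number of layers and an exact algorithm. We then apply the result to both interactions proposed in [18], and show that its algorithmic part fails in two dimensions unless P = NP.

## 2 Model Architecture and Ordered Feature Maps

There are features $r=1,\dots,N$ with inputs $h_r$, and activities $x_{r\alpha}\ge0$ in layers $\alpha=1,\dots,L$. The CLM descends the energy

$$E=\frac J2\sum_r\Big(\sum_\alpha x_{r\alpha}-h_r\Big)^2-\frac12\sum_\alpha\sum_{r,s}f_{rs}x_{r\alpha}x_{s\alpha}. \tag{1}$$

Throughout, $f$ is symmetric and satisfies the two conditions of [18],

$$f_{rr}>0,\qquad J>\sum_s\max(f_{rs},0)\qquad\text{for all } r. \tag{2}$$

By Theorems 1 and 2 of [18] and their proofs, $E\to\infty$ as $\|x\|\to\infty$, and a local minimum has at most one positive activity for each feature. We call a global minimum a *ground state*.

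Such a state is described by its *amplitudes* $y_r=\sum_\alpha x_{r\alpha}$ and its *groups*, the nonempty sets $\{r:x_{r\alpha}>0\}$. A feature is *active* if $y_r>0$. The energy becomes

$$E=\sum_r\Big(\frac J2(y_r-h_r)^2-\frac12f_{rr}y_r^2\Big)-W,\qquad W=\sum_{\text{groups }A}\ \sum_{r<s\text{ in }A}y_ry_sf_{rs}. \tag{3}$$

The minimal energy is nonincreasing in $L$ and constant for $L\ge N$. For $L\ge N$, the grouping of a ground state maximizes $W$ over all partitions of its active features, at its own amplitudes.

Maximizing $W$ over all partitions for given $y>0$ will be called the *clamped problem*. This is weighted correlation clustering. If $h>0$ and $L\ge N$, comparison with a state having $y=h$ shows that ground state amplitudes tend to $h$ as $J\to\infty$. There are finitely many partitions, so for large $J$ every ground state grouping solves the clamped problem with $y=h$.

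We use two further notions.

- The interaction is *monotone* if
$$f_{rt}\le\min(f_{rs},f_{st})\qquad\text{for all } r<s<t, \tag{4}$$
and *strictly monotone* if these inequalities are strict. Apart from the diagonal, which (4) leaves free, these are the Robinson matrices [15]. Entries may have either sign.
- The *inhibition number* $\nu\ge1$ is the largest size of a set of features in which $f_{rs}<0$ for all $r\ne s$.

Two groups are *separated* if one lies entirely to the left of the other. A group $A$ *encloses* a feature $r\notin A$ if $\min A<r<\max A$. Two groups are separated exactly when neither encloses a member of the other.

## 3 Ground State Analysis

For disjoint sets $S,T$ of active features put

$$m(S)=\sum_{s\in S}y_s,\qquad F_S(r)=\sum_{s\in S}f_{rs}y_s,\qquad w(S,T)=\sum_{t\in T}y_tF_S(t).$$

An *end* of a group $A$ is a nonempty initial or final segment of $A$, possibly $A$ itself. A grouping is *end-stable* if

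$$w(S,A\setminus S)\ge0\qquad\text{and}\qquad w(S,A\setminus S)\ge w(S,B) \tag{5}$$

for every group $A$, every end $S$ of $A$ and every other group $B$. This says that $W$ does not increase when $S$ is moved to an empty layer or to $B$. Every solution of the clamped problem is end-stable.

These few moves already exclude interlacing:

**Lemma 1.** *Let $f$ be strictly monotone and let the grouping be end-stable. Then*

*i) $F_A(r)>0$ whenever a group $A$ encloses a feature $r$, active or not;*

*ii) any two groups are separated.*

*Proof.* Let $A$ enclose $r$. Write $A^-$ and $A^+$ for the parts of $A$ to the left and to the right of $r$, and put $c=w(A^-,A^+)$. By (5), $c\ge0$.

Strict monotonicity gives $F_{A^-}(r)>F_{A^-}(s)$ for every $s\in A^+$. Averaging with weights $y_s$ yields $F_{A^-}(r)>c/m(A^+)$. The mirror inequality holds as well, so

$$F_A(r)>\frac{c}{m(A^+)}+\frac{c}{m(A^-)}. \tag{6}$$

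This proves i).

Now suppose that $A$ and $B$ are not separated. Define the feedback from the other group by $\Phi=F_B$ on $A$ and $\Phi=F_A$ on $B$. Among the members of $A\cup B$ that are enclosed by the other group, choose $r$ with the smallest $\Phi(r)$. By symmetry we may assume $r\in B$. For both $S=A^-$ and $S=A^+$, (6) and (5) give

$$\Phi(r)>\frac{c}{m(S)}\ge\frac{w(S,B)}{m(S)}=\frac1{m(S)}\sum_{s\in S}y_s\Phi(s).$$

Hence $A^-$ and $A^+$ each contain a feature with a smaller value of $\Phi$. By the choice of $r$, neither of these features is enclosed by $B$. Since $r\in B$, the first lies to the left of all of $B$ and the second to the right of all of $B$.

So $A$ encloses every member of $B$, and i) gives $w(B,A)>0$. This contradicts (5) for $B$ taken as an end of itself. $\square$

We can now describe the ground states for every coupling $J$ allowed by (2).

**Theorem 1.** *Let $f$ be monotone and $L\ge2\nu-1$. Then, for every input, further layers do not lower the minimal energy, and some ground state has pairwise separated groups. If $f$ is strictly monotone, then in every ground state*

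*i) the groups are pairwise separated;*

*ii) if $h\ge0$, each group is an interval of $\{1,\dots,N\}$, and each feature with $h_r>0$ is active.*

*Proof.* Assume first that $L\ge N$. For strictly monotone $f$, Lemma 1 gives i).

Let $h\ge0$, and suppose that the group $A$ in layer $\alpha$ encloses $r$. By i), $r$ is inactive. Then $\partial E/\partial x_{r\alpha}=-Jh_r-F_A(r)<0$ by Lemma 1, which is impossible at a minimum. If an inactive feature had $h_r>0$, some layer would be empty, and the derivative in that layer would be $-Jh_r<0$. This proves ii).

For monotone $f$, put $f^\epsilon_{rs}=f_{rs}-\epsilon|r-s|$ with $\epsilon>0$. This matrix is strictly monotone and satisfies (2). Its ground states $x^\epsilon$ are bounded, because $E(x^\epsilon)\le E^\epsilon(x^\epsilon)\le E(0)$. Along a subsequence $\epsilon\to0$ they converge to a ground state for $f$. The groups of the limit are subsets of those of $x^\epsilon$ for small $\epsilon$ in the subsequence, so they are separated.

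It remains to count layers. Take a ground state with separated groups, and merge two consecutive groups whenever their mutual $w$ is nonnegative. This does not raise the energy. We arrive at a ground state with groups $G_1<\dots<G_n$ and $w(G_i,G_{i+1})<0$ for all $i$. We may assume $n\ge1$.

By (4), any two features whose span contains $G_i\cup G_{i+1}$ inhibit each other. Hence the features $\min G_1,\min G_3,\dots$, together with $\max G_n$ if $n$ is even, are mutually inhibiting. Thus $\lfloor n/2\rfloor+1\le\nu$, which gives $n\le2\nu-1$.

So for any $L\ge2\nu-1$ the minimal energy equals that for $N$ layers. Every ground state then remains a ground state when empty layers are added, and the first part of the proof applies to it. $\square$

In particular, the "filling in" discussed in [18] is complete in case ii): a feature with $h_r=0$ between two members of a group is always switched on in that group. Section 4 shows that $2\nu-1$ cannot be lowered.

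Some condition on $L$ is needed even for i). With two layers, large $J$, inputs $1,2,1$ and nearly equal inhibition between all three features, the two outer features share a layer.

The theorem also does not extend to all attractors. If $h>0$ and $f$ is close enough to a positive diagonal matrix, every assignment to layers gives a strict local minimum. For strictly monotone $f$, however, Lemma 1 shows that an interlaced attractor with a free layer can always be improved by moving a single end.

The interval structure makes the ground state computable. Let $f_I$ and $h_I$ denote restrictions to an interval $I$. Call $I$ *admissible* if

$$(J-f_I)\,y=Jh_I,\qquad y\ge0 \tag{7}$$

has a solution, and then put $C(I)=\frac J2\,h_I\cdot(h_I-y)$. This is well defined, since two solutions satisfy $Jh_I\cdot y'=y\cdot(J-f_I)y'=Jh_I\cdot y$. For other intervals put $C(I)=\infty$. We use Bellman's segmentation recursion [3],

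$$D_0=0,\qquad D_t=\min_{1\le s\le t}\big(D_{s-1}+C([s,t])\big). \tag{8}$$

**Theorem 2.** *If $f$ is monotone, $h\ge0$ and $L\ge2\nu-1$, then the minimal energy is $D_N$. For rational data, a ground state can be computed in polynomial time.*

*Proof.* A solution of (7), placed in a layer of its own, contributes $\frac J2\|y-h_I\|^2-\frac12y\cdot f_Iy=C(I)$ to the energy. So $D_N$ is the energy of a state with at most $N$ layers, and $D_N\ge\min E$ by Theorem 1.

For strictly monotone $f$, the groups of a ground state are intervals, and (7) is their stationarity condition. Each inactive feature has $h_r=0$ and forms an admissible interval with $y=0$. Hence $D_N\le\min E$.

For monotone $f$, use the ground states $x^\epsilon$ from the previous proof. Choose a convergent subsequence on which this partition into intervals is constant. The conditions (7) pass to the limit, and again $D_N\le\min E$.

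The algorithm solves the $N(N+1)/2$ linear feasibility problems (7) and evaluates (8). It then merges consecutive groups as in the proof of Theorem 1, so that the result fits into $L$ layers. $\square$

For clamped amplitudes, monotonicity is exactly the right hypothesis:

**Theorem 3.** *A symmetric matrix $M$ is monotone if and only if, for all $y>0$ and all real $k$, the clamped problem for $f_{rs}=M_{rs}-k$ has a solution consisting of intervals. In that case a solution can be found with $O(N^2)$ arithmetic operations.*

*Proof.* Let $M$ be monotone. Lemma 1 uses neither the diagonal nor (2), so every solution for $f^\epsilon$ consists of intervals. One partition is a solution for arbitrarily small $\epsilon$, and hence also for $f$. The values of all intervals follow from

$$W[s,t]=W[s+1,t]+W[s,t-1]-W[s+1,t-1]+y_sy_tf_{st}\qquad(s<t),$$

where empty intervals and single features have value zero. Now apply (8) with $C=-W$.

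Conversely, suppose $M_{rt}>M_{rs}$ for some $r<s<t$; the other violation of (4) is symmetric. Choose $k$ between these two values. Put $y_r=1$, $y_t=\epsilon$, $y_s=\epsilon^2$, and give all other features amplitude $\epsilon^3$. Joining $r$ and $t$ gains order $\epsilon$, joining $r$ and $s$ loses order $\epsilon^2$, and all other terms are $O(\epsilon^3)$. For small $\epsilon$, every solution has a group that contains $r$ and $t$ but not $s$. $\square$

The order need not be given, since a suitable one can be found in time $O(N^2)$ whenever it exists [13]. The results of [11] and [4] cited above are the cases $y=1$, with $f=1$ on the edges of a unit interval graph and $f=-1$, respectively $f$ very negative, on its non-edges.

Theorem 3 does not come from exactness of the cluster linear program [6], which optimizes over fractional partitions. Take $y=(1,2,1,1,1,2,1)$. Let $f=1$ within each of $[1,2]$, $[2,4]$, $[3,5]$, $[4,6]$, $[6,7]$, and $f=-10$ elsewhere. The recursion gives $\max W=7$. But the sets

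$$\{1\},\ \{1,2\},\ \{2,3,4\},\ \{3,5\},\ \{4,5,6\},\ \{6,7\},\ \{7\},$$

each taken with weight $1/2$, form a fractional partition of value $15/2$.

## 4 Results for Perceptive Grouping Tasks

Both interactions of [18] have the form $f=M-k$. With $\mathbf d$ the difference of two positions and $\hat{\mathbf d}=\mathbf d/|\mathbf d|$, the compatibility of point features is

$$M=\exp\big(-|\mathbf d|^2/(2R)\big), \tag{9}$$

and that of edges with unit orientation vectors $\hat{\mathbf n},\hat{\mathbf n}'$ is

$$M=\exp\big(-\sigma(|\hat{\mathbf n}\cdot\hat{\mathbf d}|-|\hat{\mathbf n}'\cdot\hat{\mathbf d}|)^2\big)\exp\big(-|\mathbf d|^2/R\big). \tag{10}$$

We take $R>0$, $\sigma\ge0$, $0<k<1$ and $M_{rr}=1$.

For distinct points on a line, (9) is strictly monotone, and $f$ changes sign at the distance $\rho=\sqrt{2R\ln(1/k)}$. On a segment of length $D$, therefore, any $L\ge2D/\rho+1$ suffices, whatever the input and the number of features.

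The edge interaction is monotone along spiral contours. The key step is the monotonicity of the difference between the two tangent–chord angles, a known property of spirals (see [10]) whose short proof we include.

**Theorem 4.** *Let distinct edges lie on a $C^3$ arc with positive, monotone curvature and total turning at most $\pi/2$. Let $\hat{\mathbf n}$ be the tangent direction. Then (10) is strictly monotone in the order along the arc.*

*Proof.* Let $\mathbf p(s)$ be the arc in unit speed, with tangent angle $\theta(s)$. After reversal and reflection we may assume that $\kappa=\theta'>0$ is nondecreasing. For $s<t$ let $\mathbf d=\mathbf p(t)-\mathbf p(s)$ have direction $\phi$. The angles $\psi_1=\phi-\theta(s)$ and $\psi_2=\theta(t)-\phi$ lie in $(0,\pi/2)$.

Since $\partial_t|\mathbf d|=\cos\psi_2>0$ and $-\partial_s|\mathbf d|=\cos\psi_1>0$, the second factor of (10) decreases strictly as $[s,t]$ grows.

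For $\delta=\psi_2-\psi_1$, differentiation gives

$$\partial_t\delta=\kappa(t)-\frac{2\sin\psi_2}{|\mathbf d|},\qquad -\partial_s\delta=\frac{2\sin\psi_1}{|\mathbf d|}-\kappa(s).$$

By the Tait–Kneser theorem [9], the closed osculating disc at $t$ is contained in the one at $s$. Indeed, the distance of their centres is at most the length $1/\kappa(s)-1/\kappa(t)$ of the evolute. So $\mathbf p(s)$ is not interior to the disc at $t$, which means that the first expression is nonnegative. Also $\mathbf p(t)$ lies in the disc at $s$, which means that the second is nonnegative.

Thus $\delta$ is nondecreasing as $[s,t]$ grows, starting from zero. The same holds for $\psi_1+\psi_2=\theta(t)-\theta(s)$, and therefore for

$$\cos\psi_1-\cos\psi_2=2\sin\frac{\psi_1+\psi_2}2\,\sin\frac\delta2.$$

So the first factor of (10) does not increase. $\square$

We turn to the effect of the inhibition $k$. In the clamped problem, the sum of the squared group masses cannot increase with $k$ (cf. [16]). The *number* of groups can nevertheless fall, and we determine by how much.

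**Theorem 5.** *Let $M$ be strictly monotone, $y>0$ and $k<k'$. If solutions of the clamped problem have $n$ groups at $k$ and $n'$ groups at $k'$, then*

$$n\le2n'-1.$$

*For every $n'\ge2$, equality occurs for the interaction (9) on a line.*

*Proof.* Both solutions consist of intervals by Lemma 1. Suppose that a group $A$ at $k'$ contains two consecutive groups $B<B'$ of the solution at $k$. The $y$-weighted mean of $M$ over $B\times B'$ is at most $k$, since merging them gains nothing.

Cut $A$ between $B$ and $B'$ into $A^-$ and $A^+$. By (4), the mean of $M$ over $A^-\times A^+$ is at most its mean over $B\times B'$. It is therefore less than $k'$, and splitting $A$ increases $W$, a contradiction.

So each of the $n'$ groups contains at most one whole group of the solution at $k$. Each remaining group of that solution straddles one of the $n'-1$ boundaries. This proves the inequality.

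For equality put $q=n'-1$ and place features in the order

$$b_0,\ u_1,v_1,\ b_1,\ u_2,v_2,\ \dots,\ u_q,v_q,\ b_q.$$

The gap between $u_1$ and $v_1$ is $1$, the other gaps between $u_i$ and $v_i$ are $0.95$, and every gap next to a $b_i$ is $0.45$. Give $u_i,v_i$ level $i$ and all $b_i$ level $q+1$. Features of level $j$ have amplitude $\epsilon^{3^j}$.

First use the interaction $\rho^2-|\mathbf d|^2$. The exponents $3^i+3^j$ with $i\le j$ are ordered lexicographically by $(j,i)$. So for small $\epsilon$ the optimum is determined level by level, with each group acting through its heaviest members.

- Let $\rho=1.01$. Each pair $u_i,v_i$ attracts. A united pair repels every other feature, because $2\rho^2-0.45^2-1.4^2<0$. The $b_i$ repel each other. The unique optimum consists of $q$ pairs and $q+1$ single features.
- Let $\rho=0.99$. Now $u_1$ and $v_1$ found separate groups. Successively, $u_{i+1}$ joins $v_i$, which is at distance $0.9$, while $v_{i+1}$ is out of range of all earlier founders and starts a new group. Finally $b_0$ joins $u_1$, and $b_i$ joins $v_i$ for $i\ge1$. The unique optimum has $q+1$ groups.

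For (9) with $k=e^{-\rho^2/(2R)}$ we have $2Rf\to\rho^2-|\mathbf d|^2$ as $R\to\infty$. Both unique optima therefore persist for large $R$. $\square$

By Section 2, the theorem applies to ground states when $h>0$, $L\ge N$ and $J$ is large. Stronger inhibition can thus almost halve the number of groups.

The example also shows that the layer bound in Theorem 1 is sharp. At $\rho=1.01$ the features are covered by $q+1$ sets of diameter at most $0.9$, and the $b_i$ inhibit each other. Hence $\nu=q+1$, while the optimum needs $2q+1$ layers.

Finally, we show that exact optimization becomes hard in the plane, for any choice of range and inhibition.

**Theorem 6.** *Fix $R>0$ and $0<k<1$. For every sufficiently large fixed $J$, it is NP-hard to find the grouping of a ground state for point features in the plane, with interaction (9) and $L=N$. This holds even if the input takes only two fixed positive values.*

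*Proof.* Write $f(s)=e^{-s^2/(2R)}-k$. Choose a rational $\ell<\rho$ so close to $\rho$ that $a=f(\ell)$ and $g=-f(\sqrt2\,\ell)$ satisfy $g>4a$. Then $0<a<1/4$, and $\gamma=2g-f(2\ell)$ lies in $(0,3)$. Choose an integer $H$ with $aH>4$.

As $\ell'$ runs through $(\ell,\rho)$, the number $\Theta=H^2f(\ell')$ runs through $(0,aH^2)$. So there is a rational $\ell'$ in this range with

$$0<\beta<a,\qquad\text{where }\beta=3aH-\gamma-\Theta.$$

It follows that $\Theta>2aH$.

*Construction.* We reduce from maximum independent set in cubic planar graphs, which is NP-hard [12]. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with edges as grid paths that meet only at common end vertices [17]. Subdivide each grid step into six steps of length $\ell$, and place features as follows:

- a *centre* with input $H$ at each vertex;
- a *light* feature with input $1$ at each interior point of each subdivided path;
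- a *partner* with input $H$ at distance $\ell'$ from each centre, in its unused grid direction.

Each path carries an odd number of light features. Call two features *neighbours* if they are consecutive on a path or are a centre and its partner. Neighbours have $0<f\le a$. All other pairs have distance at least $\sqrt2\,\ell$, so $f\le-g$.

*Possible groups.* In a ground state all features are active, since an inactive one could be switched on in an empty layer. Each member $r$ of a group $A$ has $F_{A\setminus r}(r)\ge0$, since it could be made a group of its own. Stationarity gives

$$0\le J(y_r-h_r)=f_{rr}y_r+F_{A\setminus r}(r)\le2\max_s y_s.$$

For $J\ge4H$ this yields $\max_s y_s\le2H$, and then $h_r\le y_r\le2h_r$.

The positive terms of $F_{A\setminus r}(r)$ sum to at most $2a(H+3)<gH$. So no feature shares a group with a non-neighbour of input $H$. In a group of light features the positive terms sum to at most $4a<g$, so all its members are neighbours. Every group with several members is therefore one of the following: two light neighbours, a centre with its partner, or a centre with some of its three light neighbours.

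*Values of the groups.* Let $E_A$ be the minimal energy of a set $A$ in one layer, and define its gain as $\sum_{r\in A}E_{\{r\}}-E_A$. A ground state grouping maximizes the total gain. As $J\to\infty$, the gain of $A$ tends to $\sum_{r<s\text{ in }A}h_rh_sf_{rs}$:

| Group | Limit of the gain |
|---|---|
| two light neighbours | $a$ |
| centre and partner | $\Theta$ |
| centre and three light neighbours | $\Theta+\beta$ |
| centre and at most two light neighbours | at most $2aH<\Theta$ |

There are finitely many congruence types, and they do not depend on the graph. So for large $J$ the first three gains are $a'$, $\Theta'$ and $\Theta'+\beta'$ with $0<\beta'<a'$, and the gains in the last row are below $\Theta'$. Groups of the last kind do not occur in a ground state, because the centre would do better with its partner.

Let $S$ be the set of centres grouped with three light neighbours. A path with $2j+1$ light features has room for $j$ pairs, unless both its ends are in $S$. In that case it has room for $j-1$. The best total gain for a given $S$ is therefore

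$$\text{const}+\beta'|S|-a'\cdot\#\{\text{edges with both ends in }S\}.$$

Since $0<\beta'<a'$, its maximizers are exactly the maximum independent sets. $\square$

## 5 Conclusion

For a strictly monotone interaction, nonnegative input and at least $2\nu-1$ layers, the CLM energy by itself makes every optimal group an interval and fills in its missing features. The optimum can be computed in polynomial time. This provides an exact reference against which the network dynamics and its annealed version [19] can be tested on lines and spiral contours.

At strong input coupling, raising the inhibition can reduce the number of groups on such maps, but by less than half. In the plane, the Gaussian interaction at strong coupling already encodes an NP-hard problem. These results concern global minima. We have not determined from which initial states the dynamics reaches one.
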